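# Monotonicity-Preserving Multistep Rules and Minimal Smooth Reformulations of Systems of Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rules that build a new operator from monotone Lipschitzian operators on $\mathbb R^d$, $d\ge2$, by a fixed finite number of evaluations. As in the extragradient method, an evaluation point may depend on earlier values. We determine all smooth rules whose output is always monotone, assuming that each evaluation point generically moves in at least two directions. These rules are affine in the data and are characterized by a law of mutual repulsion among the evaluation points. If each operator is evaluated once, only sums of projective pullbacks and a fixed monotone operator remain. For $d\ge3$, affinity also holds for locally Lipschitzian, translation-invariant rules, even when a Lipschitz bound for the data is known. We then find the least dimension in which a smooth monotonicity-preserving rule can turn consistent systems of $m$ monotone equations into one equation, with a recovery map independent of the data. It is $md-r$, where $r$ is the largest dimension of a space of real $d\times(m-1)$ matrices whose nonzero members have rank $d$.

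## 1. Introduction and Formulations

In what follows, $\mathcal H=\mathbb R^d$ with $d\ge2$, "smooth" means $C^\infty$, and $\operatorname{zer}A$ is the zero set of $A$. For a nonempty closed convex set $C\subset\mathcal H$, put
$$\operatorname{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$

Kong, Ceng, Ansari, and Pang [1] posed hierarchical variational inequalities over $\operatorname{Fix}(T)\cap\operatorname{VI}(C,A)$, where $A$ is monotone and Lipschitzian and $T$ is $\zeta$-strictly pseudocontractive. When this intersection is nonempty, it is the solution set of a single monotone problem:
$$\operatorname{Fix}(T)\cap\operatorname{VI}(C,A)=\operatorname{VI}(C,A+I-T).\tag{1}$$
Indeed, for $p$ on the left and $x$ on the right,
$$0\ge\langle Ax+x-Tx,x-p\rangle\ge\tfrac{1-\zeta}2\|x-Tx\|^2.$$

For common solutions of several merely monotone problems [2], addition fails: a rotation through a right angle and its negative add up to zero. One may hope to repair this with nested evaluations, such as the expression $A(x-\nu Ax)$ behind the methods of [1, 3]. This raises a basic question: which multistep formulas preserve monotonicity at all?

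For $0<L\le\infty$, let $\mathcal M_L$ be the set of tuples $A=(A_1,\dots,A_m)$ of smooth monotone mappings $\mathcal H\to\mathcal H$ with Lipschitz constants less than $L$. It carries the topology of locally uniform convergence of all derivatives. The strongly monotone tuples form a dense subset $\mathcal M_L^\circ$.

A *labelled point* is a point $p\in\mathcal H$ together with an index $i\in\{1,\dots,m\}$, and $A(p)$ then means $A_i(p)$. Points with different labels count as distinct. Balls and scalar functions are taken label by label.

**Rule.** Let $Z\subset\mathbb R^n$ be nonempty, open, and convex. A rule consists of mappings $Q_j:Z\times\mathcal H^{j-1}\to\mathcal H$, $1\le j\le N$, each with a fixed label, and a mapping $\Psi:Z\times\mathcal H^N\to\mathbb R^n$. Its *run* at $(z,A)$ is
$$q_j=Q_j(z,a_1,\dots,a_{j-1}),\qquad a_j=A(q_j),\qquad G^A(z)=\Psi(z,a_1,\dots,a_N).\tag{2}$$
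We call $q_j=q_j^A(z)$ the queries and $a_j$ the answers. The rule *preserves monotonicity* if $G^A$ is monotone on $Z$ for every $A\in\mathcal M_L$.

**Problem A.** Describe the rules that preserve monotonicity.

**Problem B.** A *reformulation* is a monotonicity-preserving rule together with an arbitrary mapping $\sigma:Z\to\mathcal H$, independent of $A$, such that
$$\emptyset\ne\sigma(\operatorname{zer}G^A)\subset\operatorname{zer}A_1\cap\dots\cap\operatorname{zer}A_m\tag{3}$$
whenever $A\in\mathcal M_L$ and the intersection is nonempty. Find the least possible $n$.

We use the following conditions.

- **(C1)** The mappings $Q_j,\Psi$ are smooth, and $L=\infty$.
- **(C2)** For a dense set of $(z,A)\in Z\times\mathcal M_\infty$, every $Dq_j^A(z)$ has rank at least two.
- **(C3)** The mappings $Q_j,\Psi$ are locally Lipschitzian, $d\ge3$, and the rule is *translation invariant*. This means that some linear $\iota:\mathcal H\to\mathbb R^n$ satisfies $Z+\iota\mathcal H=Z$, $Q_j(z+\iota h,\cdot)=Q_j(z,\cdot)+h$, and $\Psi(z+\iota h,\cdot)=\Psi(z,\cdot)$. Here $L$ may be finite.

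Our results are as follows.

(a) Under (C1) and (C2), Theorem 7 solves Problem A by a necessary and sufficient condition.

(b) If, in addition, each operator is evaluated once and $Z=\mathbb R^n$, the classical calculus is complete. One can only add operators $K^*A_i(Kz+b)$ to a fixed monotone operator (Corollary 8). Smaller domains and repeated evaluations allow further operations.

(c) Under (C3), every monotonicity-preserving rule is affine in $A$, and its output depends only on values at points chosen independently of $A$ (Theorem 10).

(d) Under either (C1) or (C3), Theorem 11 solves Problem B exactly. The answer is $md$ for $m\le d$. For $m=d+1$ it involves the Hurwitz–Radon number.

Sufficient rules for preserving monotonicity are classical; see [4, 5]. We know of no earlier converse for nonlinear, adaptive rules. Gorbunov, Loizou, and Gidel [6] showed that the particular operator $A(I-\nu A)$ need not be inverse strongly monotone. The work closest to (d) is the minimal lifting theory of Ryu [7], Malitsky and Tam [8], and Morin, Banert, and Giselsson [9]. It concerns zeros of sums and allows resolvents, but it assumes that each operator is used once and that the results are combined linearly. We treat common zeros and direct evaluations, and make neither assumption.

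Several ingredients have precedents. Varying the Jacobians at different stages independently is familiar from Runge–Kutta stability theory [10]. The projective pullback below is the Darboux–Sauer transformation of infinitesimal rigidity theory [11], and our use of Farkas' lemma parallels the theory of tensegrities [12]. The construction in (d) starts from the product space of Pierra [13].

## 2. Preliminaries

We freely use the theorems of Rademacher, Sard, and Kirszbraun. We also use that a locally Lipschitzian function has zero derivative almost everywhere on its zero set.

Let $\mathcal P$ be the space of functions $e^{-\|y\|^2}f(y)$, where $f$ is a polynomial of degree at most $2N$. These functions are smooth and Lipschitzian, and they interpolate arbitrary values at any $2N$ distinct points.

**Lemma 1.** *Let $K$ be a linear mapping of rank at least two between Euclidean spaces.*

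(i) *If $W$ is linear and $\langle Wv,SKv\rangle=0$ for all $v$ and all skew matrices $S$, then $W=cK$ for a scalar $c$.*

(ii) *If $\xi(\alpha)K\beta=\eta(\beta)K'\alpha$ for all $\alpha,\beta$, where $\xi,\eta$ are linear functionals and $K'$ is linear, then $\xi=0$.*

*Proof.* (i) If $Kv\ne0$, the vectors $SKv$ fill $(Kv)^\perp$, so $Wv=c(v)Kv$. If $Kv$ and $Kv'$ are independent, comparison with $v+v'$ gives $c(v)=c(v')$. If they are dependent and nonzero, compare both with a third vector. Thus $W=cK$ off $\ker K$, and hence everywhere.

(ii) For fixed $\alpha$, the right side has rank at most one as a function of $\beta$. ∎

**Lemma 2.** *Let $A\in\mathcal M_L^\circ$, let $p_1,\dots,p_k$ be distinct labelled points, and let $\delta>0$. By changing $A$ only in the $\delta$-balls about these points, one can obtain either of the following:*

(i) *a tuple in $\mathcal M_L^\circ$ equal to $A(p_j)+M_j(y-p_j)$ near each $p_j$, where the $M_j$ are prescribed strongly monotone matrices of norm less than $L$;*

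(ii) *a tuple in $\mathcal M_L$ equal to the constant $A(p_j)$ near each $p_j$.*

*Proof.* We may take the balls disjoint and treat one point $p=0$, with $A(0)=0$. For each $\kappa>0$ there is a smooth $\chi:\mathcal H\to[0,1]$ that equals $1$ near $0$, is supported in the $\delta$-ball, and satisfies $\|y\|\|\nabla\chi(y)\|\le\kappa$. A slowly varying function of $\log\|y\|$ will do.

The Jacobian of $(1-\chi)A+\chi M$ differs from $(1-\chi)DA+\chi M$ by at most $\kappa(\operatorname{Lip}A+\|M\|)$. A small $\kappa$ gives (i).

For (ii), apply (i) with $M=\varepsilon I$. In a ball of radius $t$ where the result equals $\varepsilon y$, replace it by $\varepsilon\phi(\|y\|/t)y$. Here $\phi$ is a fixed smooth nondecreasing function, equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,\infty)$. The new Jacobian is positive semidefinite, with norm $O(\varepsilon)$ independently of $t$. ∎

**Definition 3.** Given a run, form the *reduced rule* by omitting each repeated evaluation at the same labelled point and reusing the first answer instead. All the $Q_j$ and $\Psi$ become functions of $z$ and the retained answers. The run is *regular* if these functions are differentiable there and $Q_j-Q_k$ has zero derivative there whenever $q_j=q_k$.

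**Lemma 4.** *Let the rule be locally Lipschitzian, and let its run at $(z,A)\in Z\times\mathcal M_L^\circ$ be regular.*

(i) *The first derivatives of the queries and the output, with respect to $z$ and to smooth perturbations of $A$, are given by the chain rule for the reduced rule.*

(ii) *Suppose that the rule preserves monotonicity. Let $v\in\mathbb R^n$, and let $M_j$ be monotone matrices of norm less than $L$. In the reduced rule, define*
$$\alpha_j=M_j\Big(\partial_zQ_j\,v+\sum_{k<j}\partial_{a_k}Q_j\,\alpha_k\Big).$$
*Then*
$$\Big\langle\partial_z\Psi\,v+\sum_j\partial_{a_j}\Psi\,\alpha_j,\ v\Big\rangle\ge0.\tag{4}$$

*Proof.* Run both rules at $(z+tv,A+tE)$. If the answers before step $j$ differ by $o(t)$, so do the $j$th queries. For a retained index, the $j$th answers then differ by $o(t)$. The same holds for an omitted index, because $Q_j-Q_k=o(t)$ along the reduced run. Induction proves (i).

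For strongly monotone $M_j$, Lemma 2(i) gives $B\in\mathcal M_L^\circ$ with the same run and with Jacobians $M_j$ at the queries. By (i), the left side of (4) is $\langle DG^B(z)v,v\rangle\ge0$. The general case follows by continuity. ∎

Let $r(d,k)$ be the largest dimension of a linear space of real $d\times k$ matrices whose nonzero members have rank $d$. Clearly $r(d,k)=0$ for $k<d$.

**Lemma 5** (see [14]). *Write $d=2^{4a+b}u$ with $u$ odd and $0\le b\le3$. Then $r(d,d)$ equals the Hurwitz–Radon number $\rho(d)=8a+2^b$.*

## 3. Main Results

We begin with the rigidity property on which the smooth theory rests. It does not require (C2).

**Proposition 6.** *Assume (C1), and let the rule preserve monotonicity. Let $(z,A)\in Z\times\mathcal M_\infty$, and let $J$ be a set of indices $j$ with $\operatorname{rank}Dq_j^A(z)\ge2$. There are numbers $c_j\ge0$ such that*
$$\partial_sG^{A+sE}(z)\big|_{s=0}=\sum_{j\in J}c_j\,Dq_j^A(z)^*E(q_j^A(z)),\qquad \partial_s^2G^{A+sE}(z)\big|_{s=0}=0\tag{5}$$
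*for every smooth Lipschitzian tuple $E$ that vanishes near the queries with indices outside $J$.*

*Proof.* Call a pair in $Z\times\mathcal M_\infty^\circ$ *stable* if all nearby pairs have the same coincidences among their queries. Small perturbations cannot create coincidences. Thus a pair with the fewest coincidences in a given open set is stable, and stable pairs are dense. In Steps 1–3, the pair $(z,A)$ is stable.

*Step 1 (independent perturbations of the answers).* Pass to the reduced rule. Coinciding queries have the same derivative, so we may replace the indices in $J$ by their retained representatives.

Let $F(z',b)$ and $q_j(z',b)$ be the output and queries when the $j$th answer is $A(q_j)+b_j$. For $(z',b)$ in a small product of balls $U$ about $(z,0)$, this is the run of
$$A+\sum_j\chi_jb_j\in\mathcal M_\infty^\circ,$$
where the $\chi_j$ are disjointly supported cutoffs equal to $1$ near the queries.

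The mapping $(z',b)\mapsto(z',a)$ is a triangular diffeomorphism. By stability, the coincidences $Q_j=Q_k$ hold on the open image of $U$. All these runs are therefore regular. Put
$$K_j=\partial_zq_j,\qquad R_j=\partial_{b_j}F,$$
and shrink $U$ so that $\operatorname{rank}K_j\ge2$ on $U$ for $j\in J$.

*Step 2 (first derivatives).* We claim that on $U$, for $j,k\in J$,
$$R_j=c_jK_j^*\quad\text{with }c_j\ge0,\qquad c_j\,\partial_{b_k}q_j=0.\tag{6}$$

Apply (4) with $M_l=DA(q_l)$, but add a monotone matrix $\Delta_j$ to $M_j$. If $k<j$ is given, also add a monotone matrix $\Delta_k$ to $M_k$; otherwise omit the terms containing $\Delta_k$. The additions act as perturbations of $b_j$ and $b_k$. Hence the matrix
$$\partial_zF+R_k\Delta_kK_k+R_j\Delta_j\widetilde K,\qquad \widetilde K=K_j+(\partial_{b_k}q_j)\Delta_kK_k,$$
is monotone. Multiplying $\Delta_j$ by an arbitrarily large number gives
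$$\langle R_j^*v,\Delta_j\widetilde Kv\rangle\ge0\quad\text{for all }v\text{ and all monotone }\Delta_j.\tag{7}$$

Take $\Delta_k=0$. Skew choices of $\Delta_j$ and Lemma 1(i) give $R_j^*=c_jK_j$, and $\Delta_j=I$ gives $c_j\ge0$. The function $c_j$ is smooth because $K_j\ne0$.

Now suppose that $c_j>0$ and $k<j$. Take $\Delta_k=\varepsilon uu^*$, with $\varepsilon>0$ so small that $\operatorname{rank}\widetilde K\ge2$. By (7) and Lemma 1(i), $c_jK_j$ is a multiple of $\widetilde K$. Thus
$$\widetilde K-K_j=\varepsilon(\partial_{b_k}q_j\,u)(K_k^*u)^*$$
is a multiple of $K_j$ of rank at most one, so it vanishes. Since $K_k^*u\ne0$ for a dense set of $u$, we get $\partial_{b_k}q_j=0$. For $k\ge j$ this is automatic. This proves (6).

*Step 3 (second derivatives).* Differentiating $\partial_{b_k}q_j=0$ with respect to $z'$ on the open set $\{c_j>0\}$ shows that $c_j\partial_{b_k}K_j=0$ throughout $U$. Symmetry of the second derivatives of $F$ now gives
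$$(\partial_{b_k}c_j)(\alpha)\,K_j^*\beta=(\partial_{b_j}c_k)(\beta)\,K_k^*\alpha\qquad(j,k\in J).$$
By Lemma 1(ii), $\partial_{b_k}c_j=0$.

Thus, when only the $b_k$ with $k\in J$ vary, each $c_j$ is constant, and so are $q_j$ and $K_j$ if $c_j>0$. For small $s$, the run of $A+sE$ corresponds to $b_j=sE(q_j^{A+sE}(z))$, which vanishes for $j\notin J$. Therefore
$$G^{A+sE}(z)=G^A(z)+s\sum_{j\in J}c_jK_j^*E(q_j^A(z)).$$
This proves (5) at stable pairs.

*Step 4 (arbitrary pairs).* Approximate $(z,A)$ by a sequence of stable pairs. The hypotheses on $J$, and on any given $E$, hold eventually.

Each $c_jK_j^*$ is a sum of derivatives of the original output with respect to additive perturbations of its answers, so it stays bounded. Since $K_j$ has a nonzero limit, $c_j$ stays bounded too. Pass to a subsequence along which all the $c_j$ converge, and take limits in (5). ∎

**Theorem 7.** *Under (C1) and (C2), the following are equivalent.*

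(i) *The rule preserves monotonicity.*

(ii) *The operator $G^0$ is monotone, and every nonempty open subset of $Z$ contains a ball on which*
$$G^A(z)=G^0(z)+\sum_{j=1}^kc_j(z)\,Dp_j(z)^*A(p_j(z))\qquad\forall A\in\mathcal M_\infty.\tag{8}$$
*Here $0\le k\le N$, the $c_j$ are smooth and positive, and the $p_j$ are smooth, pairwise distinct labelled points with $\operatorname{rank}Dp_j\ge2$. All of them are independent of $A$. At each point of each line $z+tv$ in the ball,*
$$\frac{d}{dt}\Big(c_j\frac{dp_j}{dt}\Big)=\sum_l\omega_{jl}(p_j-p_l)\tag{9}$$
*for some numbers $\omega_{jl}=\omega_{lj}\ge0$ that vanish when the labels differ.*

*When these conditions hold, there are smooth matrix functions $W_j$ such that, on all of $Z$,*
$$G^A(z)=G^0(z)+\sum_{j=1}^NW_j(z)^*A(q_j^I(z))\qquad\forall A\in\mathcal M_\infty,\tag{10}$$
*where $I$ denotes the tuple of identity mappings.*

Condition (9) says that the queries move like particles of masses $c_j$ under mutually repulsive central forces.

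*Proof.* Assume (i).

*Step 1 (the representation).* By (C2) and Proposition 6, for every smooth Lipschitzian $E$, the derivative $\partial_s^2G^{A+sE}(z)|_{s=0}$ vanishes on a dense set of pairs. By continuity it vanishes on $Z\times\mathcal M_\infty$. Hence $A\mapsto G^A(z)$ is affine on the convex set $\mathcal M_\infty$. For $A,B\in\mathcal M_\infty$ it follows that
$$G^A(z)-G^0(z)=\partial_sG^{B+sA}(z)\big|_{s=0}.\tag{11}$$
The choice $B=I$ and the chain rule give (10).

Given a nonempty open subset of $Z$, choose a stable pair $(z,B)$, with $z$ in that subset, at which all the ranks are at least two. Let $p_j=q_j^B$ be the retained queries. Formula (11) and the proof of Proposition 6 give (8) near $z$, with smooth $c_j\ge0$. On some smaller ball, each $c_j$ is either positive or identically zero. Discard the latter terms. The operator $G^0$ is monotone by (i).

*Step 2 (the repulsion law).* Denote the left side of (9) by $f_j$. Differentiation of (8) along the line gives
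$$\langle DG^Av,v\rangle=\langle DG^0v,v\rangle+\sum_jc_j\langle DA(p_j)\dot p_j,\dot p_j\rangle+\sum_j\langle A(p_j),f_j\rangle.\tag{12}$$
For $A\in\mathcal M_\infty^\circ$, Lemma 2(ii) removes the middle term without changing the others. Scaling $A$ then gives
$$\sum_j\langle A(p_j),f_j\rangle\ge0.$$
By mollification and addition of $\varepsilon I$, this holds for all monotone Lipschitzian tuples.

Let vectors $a_j$ satisfy $\langle a_j-a_l,p_j-p_l\rangle>0$ for all distinct $j,l$ with equal labels. For small $\beta>0$, the assignment $p_j\mapsto p_j-\beta a_j$ is nonexpansive on each label. Let $V$ be a nonexpansive extension, given by Kirszbraun's theorem. Then $(I-V)/\beta$ is monotone, is Lipschitzian, and takes the values $a_j$. Thus $\sum_j\langle a_j,f_j\rangle\ge0$.

Replacing $a_j$ by $a_j+\varepsilon p_j$ extends this conclusion to nonstrict inequalities. Farkas' lemma now supplies $\omega_{jl}\ge0$, for pairs with equal labels, such that
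$$\sum_j\langle a_j,f_j\rangle=\sum_{j<l}\omega_{jl}\langle a_j-a_l,p_j-p_l\rangle$$
identically in $(a_j)$. This is (9).

*Step 3 (the converse).* Under (ii), all three terms on the right of (12) are nonnegative. Thus $DG^A$ is monotone on a dense subset of $Z$, and hence everywhere. Since $Z$ is convex, $G^A$ is monotone. ∎

**Corollary 8.** *Assume (C1) and (C2), and suppose that each $A_j$ is evaluated once. The rule preserves monotonicity if and only if $G^0$ is monotone and, on all of $Z$,*
$$G^A=G^0+\sum_{j\in J}\ell_j^2\,(D\pi_j)^*(A_j\circ\pi_j),\qquad\pi_j=P_j/\ell_j.\tag{13}$$
*Here $J\subset\{1,\dots,m\}$ and the affine mappings $P_j:Z\to\mathcal H$ and $\ell_j:Z\to(0,\infty)$ are independent of $A$. If $Z=\mathbb R^n$, every summand is a positive multiple of an operator $K^*A_j(Kz+b)$.*

*Proof.* A summand $B$ of (13) is monotone, because
$$\langle Bz-Bz',z-z'\rangle=\ell(z)\ell(z')\,\langle A(\pi z)-A(\pi z'),\pi z-\pi z'\rangle.$$

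Conversely, consider a term $W^*A(p)$ of (10) with $W\not\equiv0$. There are no forces in (9), so $(\partial_vW)v=0$ on a dense set, and hence on $Z$. Therefore $(\partial_u\partial_vW)w$ is symmetric in $u,v$ and antisymmetric in $v,w$. It must vanish, so $W$ is affine.

In particular, $W\ne0$ on a dense open set. By (8) and continuity, $Dp$ is a scalar multiple of $W$ wherever $W\ne0$.

On a ball where $W=cDp$ as in (8), put $\ell=\sqrt c$ and $P=\ell p$. Equation (9) becomes $D^2P=p\,D^2\ell$. Differentiating and using symmetry, we obtain
$$D^2\ell(u,v)\,Dp\,w=D^2\ell(u,w)\,Dp\,v.$$
By Lemma 1(ii), $\ell$ is affine, and hence so is $P$. Extend both affinely. The identity $W=\ell\,DP-P\,D\ell$ then holds on $Z$.

On the convex set $Z_+=Z\cap\{\ell>0\}$, the projective mapping $\pi=P/\ell$ has constant rank at least two, and $W=\ell^2D\pi$. Thus $Dp=\lambda D\pi$ for a smooth function $\lambda$. Symmetry of $D^2p$ and Lemma 1(ii) show that $\lambda$ is constant. Hence $p=\pi$ on $Z_+$.

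If $\ell$ vanished in $Z$, then $P=\ell p$ would vanish on an open piece of the hyperplane $\{\ell=0\}$. This would make $\pi$ constant, which is impossible. So $Z_+=Z$. Finally, a positive affine function on $\mathbb R^n$ is constant. ∎

**Example 9.** Nonzero forces do occur. Let $\phi>0$ be smooth and convex, let $e\ne0$, and put $p_\pm(x)=x\pm\phi(x)e$. Then (9) holds with $c_\pm=1$ and $\omega=\ddot\phi/(2\phi)$. By (12),
$$A(p_+)+A(p_-)+\langle A(p_+)-A(p_-),e\rangle\nabla\phi$$
is monotone for every $A\in\mathcal M_\infty$ (here $m=1$). The argument depends on evaluating the same operator twice.

Next we allow nonsmooth rules and a known Lipschitz bound.

**Theorem 10.** *Assume (C3), and let the rule preserve monotonicity. For each $z\in Z$ there are at most $N$ distinct labelled points $p_k$, matrices $W_k$, and numbers $c_k>0$ such that*
$$G^A(z)=G^0(z)+\sum_kW_k^*A(p_k)\quad\forall A\in\mathcal M_L,\qquad W_k\iota=c_kI.\tag{14}$$
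*In particular, if $Z=\mathcal H$ and $\iota=I$, then $G^A$ is a fixed vector plus a fixed positive combination of translates of the $A_i$.*

*Proof.* Let $\mathcal F$ be a finite-dimensional space of smooth Lipschitzian scalar functions of a labelled point. Assume that it contains the coordinate functions and a copy of $\mathcal P$ for each label. Then $\Theta=\mathcal F^d\cap\mathcal M_L^\circ$ is nonempty, open, and convex in $\mathcal F^d$. The functions $G(z,\theta)=G^\theta(z)$ and $q_j(z,\theta)$ are locally Lipschitzian on $Z\times\Theta$.

*Step 1 (almost every run is regular).* Fix one of the finitely many patterns of coincidences, and its reduced rule. Outside a null set $\mathcal N$ of values $(z,a)$, the functions in Definition 3 are differentiable, and each $Q_j-Q_k$ has zero derivative wherever it vanishes.

At a pair with this pattern, choose $\phi_j\in\mathcal F$ with $\phi_j(q_k)=\delta_{jk}$ for the retained queries. Write $\theta=\theta'+\sum_j\phi_jb_j$, with $\theta'$ in a fixed complementary subspace. Near that pair, $b$ is recovered from the reduced run by solving the invertible linear system
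$$\sum_j\phi_j(Q_k(z,a))\,b_j=a_k-\theta'(Q_k(z,a)).$$
Thus $(z,a,\theta')\mapsto(z,b,\theta')$ is locally Lipschitzian between spaces of equal dimension, and it maps null sets to null sets. A countable covering shows that the pairs with this pattern and with $(z,a)\in\mathcal N$ form a null set.

*Step 2 (the derivative at a regular run).* In the reduced rule, write $K_j=\partial_zQ_j$ and $R_j=\partial_{a_j}\Psi$. Translation invariance gives $K_j\iota=I$ and $\partial_z\Psi\,\iota=0$.

By (4) with all $M_j=0$, the quadratic form $\mathfrak q(v)=\langle\partial_z\Psi v,v\rangle$ is nonnegative. It vanishes on $\iota\mathcal H$, so $\mathfrak q(\iota h+tv)=t^2\mathfrak q(v)$.

Take $M_j=\pm S$, with $S$ small and skew, and let the other matrices be zero. Then (4) gives
$$\big|\langle R_j^*(\iota h+tv),S(h+tK_jv)\rangle\big|\le t^2\mathfrak q(v).$$
At $t=0$, Lemma 1(i) yields $R_j^*\iota=c_jI$. The choice $M_j=\varepsilon I$ in the direction $\iota h$ shows that $c_j\ge0$. The term of first order in $t$ gives $\langle(R_j^*-c_jK_j)v,Sh\rangle=0$. Hence $R_j=c_jK_j^*$.

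For $k<j$, take small skew matrices $M_k=S'$ and $M_j=\pm S$, with all others zero, and use the direction $\iota h$. Then (4) yields
$$c_j\langle\partial_{a_k}Q_j\,S'h,\ Sh\rangle=0.$$
Since $d\ge3$, any two vectors are orthogonal to some $h\ne0$, and so they are multiples of vectors $S'h$ and $Sh$. Therefore $c_j\partial_{a_k}Q_j=0$.

By Lemma 4(i), $\partial_zq_j=K_j$ whenever $c_j>0$. Almost everywhere we obtain
$$\partial_\theta G[E]=\sum_jc_j(\partial_zq_j)^*E(q_j),\qquad \iota^*\partial_\theta G[E]=\int E\,d\mu_{z,\theta},\tag{15}$$
where $\mu_{z,\theta}=\sum_jc_j\delta_{q_j}$.

*Step 3 (affinity).* Let $g^1,\dots,g^d$ be the coordinates of $\iota^*G$ in the standard basis $e_1,\dots,e_d$. For $\phi\in\mathcal F$, (15) says that
$$\partial_{\phi e_k}g^l=\delta_{kl}\int\phi\,d\mu_{z,\theta}.$$
Given $k$ and $\psi\in\mathcal F$, choose $l\ne k$. In the sense of distributions,
$$\partial_{\psi e_k}\int\phi\,d\mu_{z,\theta}=\partial_{\phi e_l}\partial_{\psi e_k}g^l=0.$$
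Thus these integrals are almost everywhere independent of $\theta$. Interpolation at $2N$ points gives $\mu_{z,\theta}=\mu_{z,\theta'}$ for almost every $(z,\theta,\theta')$.

For fixed $\theta,\theta'$, the derivatives of $q_j(\cdot,\theta)$ and $q_k(\cdot,\theta')$ agree almost everywhere on the set where these functions agree. The first formula in (15) therefore gives $\partial_\theta G(z,\theta)=\partial_\theta G(z,\theta')$ almost everywhere.

Hence $G(z,\cdot)$ is affine for almost every $z$, and by continuity for every $z$. Any two members of $\mathcal M_L^\circ$ lie in some $\Theta$. So $A\mapsto G^A(z)$ is affine on $\mathcal M_L^\circ$, and by continuity on $\mathcal M_L$.

*Step 4 (the representation).* The mapping $A\mapsto G^A(z)-G^0(z)$ extends to a linear mapping $\Lambda_z$ on all smooth Lipschitzian tuples, and $\Lambda_zE$ is continuous in $z$.

Let $p_k$ be the distinct queries at $(z,\varepsilon I)$, where $0<\varepsilon<L$. If $E$ vanishes at these points, then $\varepsilon I+sE$ has the same run, so $\Lambda_zE=0$. Consequently $\Lambda_zE=\sum_kW_k^*E(p_k)$ for suitable matrices $W_k$.

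Choose a smooth compactly supported $\phi\ge0$, equal to $1$ at $p_k$ and to $0$ at the other points, and include it in $\mathcal F$. Apply (15) with $\theta$ near $\varepsilon I$. For almost every $z'$ near $z$, there is $t\ge0$ such that
$$\iota^*\Lambda_{z'}(\phi h)=th,\qquad\|\Lambda_{z'}(\phi h)\|\le C_0t\|h\|\qquad\forall h\in\mathcal H,$$
where $C_0$ is a local Lipschitz constant of the queries. Letting $z'\to z$ gives $W_k\iota=c_kI$ and $\|W_k\|\le C_0c_k$. Discarding the zero terms proves (14). The last assertion follows by translation invariance. ∎

We now solve Problem B. Condition (C2) is not needed.

**Theorem 11.** *Every reformulation satisfying (C1) or (C3) has*
$$n\ge md-r(d,m-1).\tag{16}$$
*Equality is attained by a linear, translation-invariant rule that evaluates each $A_i$ once. For arbitrary monotone mappings $A_i:\mathcal H\to\mathcal H$ with a common zero, the zeros of this rule correspond bijectively to their common zeros.*

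*Proof.*

*Step 1 (the construction).* Append to each $d\times(m-1)$ matrix the negative sum of its columns. This produces a subspace
$$\mathcal K\subset\{w\in\mathcal H^m:w_1+\dots+w_m=0\}$$
of dimension $r(d,m-1)$ such that the components of every nonzero $w\in\mathcal K$ span $\mathcal H$. The space $Z=\mathcal K^\perp$ contains all vectors $\iota h=(h,\dots,h)$. With $P_Z$ the orthogonal projection, define
$$\sigma(z)=\bar z=\frac1m\sum_iz_i,\qquad G^A(z)=P_Z\big(A_iz_i+z_i-\bar z\big)_{i=1}^m.$$
This operator is monotone, and it vanishes at $\iota p$ for every common zero $p$.

Conversely, let $G^A(z)=0$ and let $p$ be a common zero. Then
$$0=\langle G^A(z),z-\iota p\rangle=\sum_i\langle A_iz_i,z_i-p\rangle+\sum_i\|z_i-\bar z\|^2.$$
Every term is nonnegative. Hence $z=\iota x$ for some $x$, each $A_ix$ is orthogonal to $x-p$, and $(A_ix)_i\in\mathcal K$. If $x\ne p$, these vectors do not span $\mathcal H$, so they all vanish. In either case $x$ is a common zero.

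*Step 2 (a test problem).* Now take any reformulation. Below we choose $A\in\mathcal M_L^\circ$ with a common zero $x$. Let $z\in\operatorname{zer}G^A$. Then $\sigma(z)=x$ by (3).

Let $J$ be the set of indices whose queries are located at $x$, whatever their labels. Choose $\delta>0$ so that the other queries are farther than $3\delta$ from $x$. By Lemma 2(ii), we can change $A$ within the $\delta$-ball to a tuple $\bar A\in\mathcal M_L$ that vanishes near $x$. The run at $z$ is unchanged.

Fix a smooth cutoff $\chi$, equal to $1$ on that ball and supported in the $2\delta$-ball. Consider perturbations
$$E_i(y)=\chi(y)\,S_i(y-x'),\qquad S_i\text{ skew},\quad x'\in\mathcal H.\tag{17}$$
For small $|s|$ we have $\bar A+sE\in\mathcal M_L$. Indeed, $DE_i$ is skew on the $\delta$-ball, and outside it $\bar A$ equals the strongly monotone tuple $A$.

We claim that $A$ can be chosen so that there are matrices $W_i$ and numbers $\gamma_i\ge0$ with the following properties:

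(a) $G^{\bar A+sE}(z)=s\sum_iW_i^*E_i(x)$ for each $E$ in (17) and all sufficiently small $|s|$;

(b) for each $h\in\mathcal H$, some $v\in\mathbb R^n$ satisfies $W_iv=\gamma_ih$ for all $i$;

(c) $\gamma_i=0$ implies $W_i=0$.

Under (C3), take $A=\varepsilon I$ as in Step 4 of the proof of Theorem 10. Let $W_i$ be the matrix multiplying $A_i(x)$ in (14), or zero if there is no such term. Then (a)–(c) hold, with $v=\iota h$.

*Step 3 (the claim under (C1)).* Let $\Theta$ be a ball about $0$ in $\mathcal P^d$ whose members have Lipschitz constants less than $1/2$. Give every label the operator $I+\theta$. Its zero $x(\theta)$ is a smooth function of $\theta$.

For any index set $J$, let $q_j^J(z,\theta)$ be the queries obtained when the answers with indices in $J$ are replaced by zero. Put
$$\Phi_J(z,\theta)=\big(q_j^J(z,\theta)-x(\theta)\big)_{j\in J}.$$
For each collection of scalar components of $\Phi_J$, the set where they vanish and have independent differentials is a manifold. By Sard's theorem, we can fix a $\theta$ that is a regular value of the projections of all these finitely many manifolds to $\Theta$.

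Use this $\theta$ to define $A$, and take $z,J,\bar A$ as in Step 2. Then $\Phi_J(z,\theta)=0$. Choose a maximal collection of components whose differentials are independent at this point. The tangent space of the corresponding manifold is $\ker D\Phi_J$. Thus every $\dot\theta\in\mathcal P^d$ admits a $v$ with $D\Phi_J(v,\dot\theta)=0$.

Given $h$, use interpolation to choose $\dot\theta$ that vanishes at the queries other than $x$ and satisfies
$$Dx(\theta)\dot\theta=-(I+D\theta(x))^{-1}\dot\theta(x)=h.$$
Then $\partial_\theta q_j^J[\dot\theta]=0$ for every $j$. Also $q_j^J(\cdot,\theta)=q_j^{\bar A}$ near $z$. It follows that
$$Dq_j^{\bar A}(z)\,v=h\qquad\forall j\in J.\tag{18}$$

These derivatives therefore have rank $d\ge2$, and this remains true at $\bar A+sE$ for small $|s|$. Moreover, $E$ vanishes near the other queries. Proposition 6 shows that $G^{\bar A+sE}(z)$ is affine in $s$ near zero. With the numbers $c_j$ of (5) at $(z,\bar A)$, put
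$$W_i=\sum c_j\,Dq_j^{\bar A}(z),\qquad\gamma_i=\sum c_j,$$
both sums running over the $j\in J$ with label $i$. Then (5) gives (a), (18) gives (b), and $c_j\ge0$ gives (c).

*Step 4 (the dimension count).* Let
$$\mathcal K'=\Big\{w\in\mathcal H^m:\sum_iW_i^*w_i=0\Big\}.$$
Suppose that the components of some nonzero $w\in\mathcal K'$ do not span $\mathcal H$. Choose $h\ne0$ orthogonal to all of them, and so small that $\bar A$ vanishes at $x'=x+h$. In (17), take
$$S_i=\frac{hw_i^*-w_ih^*}{\|h\|^2}.$$
Then $E_i(x)=w_i$ and $E_i(x')=0$.

For small $s\ne0$, the tuple $\bar A+sE$ has the common zero $x'$. By (a), $G^{\bar A+sE}(z)=0$. But $\sigma(z)=x$ is not a common zero, which contradicts (3). Hence the components of every nonzero member of $\mathcal K'$ span $\mathcal H$.

Since $d\ge2$, it follows that $\mathcal K'\ne\mathcal H^m$. By (c), some $\gamma_k$ is positive. By (b), $\sum_i\gamma_iw_i=0$ on $\mathcal K'$. Deleting the component $w_k$ is therefore injective on $\mathcal K'$ and preserves the span of the components. Thus $\dim\mathcal K'\le r(d,m-1)$. Since $n\ge md-\dim\mathcal K'$, we obtain (16). ∎

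**Corollary 12.** *Under (C1) or (C3), the least dimension of a reformulation is $md$ when $m\le d$, and $d(d+1)-\rho(d)$ when $m=d+1$. For every $m$, the least dimension is unchanged if the solution must also lie in $\operatorname{Fix}(T)$, where $T:\mathcal H\to\mathcal H$ is a strict pseudocontraction and the rule may evaluate $I-T$.*

*Proof.* The first statement follows from Theorem 11 and Lemma 5. For the second, $T=I$ gives the lower bound. For the upper bound, replace $A_1$ by $A_1+I-T$ and use (1). ∎

For example, three monotone equations in $\mathbb R^2$ require four variables, while four equations in $\mathbb R^3$ require eleven.

**Remark 13.** The structural assumptions of Theorems 7 and 10 cannot simply be dropped. Each of the following rules preserves monotonicity and is not affine in the data.

(i) The rule $x\mapsto\langle A(\langle x,e\rangle e),e\rangle^3e$, with $e\ne0$, satisfies (C1) but not (C2).

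(ii) For finite $L$, the rule $x\mapsto x+L^{-2}A(Ax)$ is not translation invariant.

(iii) Let $d=2$ and $L=1$, and let $S$ be the rotation through a right angle. The rule $x\mapsto A_1x+A_2(x+\frac14SA_1x)$ is translation invariant. To check monotonicity, take a unit vector $h$ and write $DA_1h=\varepsilon h+tSh$, where $\varepsilon\ge0$ and $|t|\le1$. The second query has velocity $\kappa=(1-t/4)h+(\varepsilon/4)Sh$. The vector $\alpha=DA_2\kappa$ satisfies $\langle\alpha,\kappa\rangle\ge0$ and $\|\alpha\|\le5/4$. Hence $\langle\alpha,h\rangle\ge-5\varepsilon/12$, and $\langle DA_1h+\alpha,h\rangle\ge0$.

Theorem 11 also depends on the restriction to direct evaluations. With resolvents, $\sum_i(I-(I+A_i)^{-1})$ is a reformulation in dimension $d$. Our results do not cover discontinuous rules or rules with an unbounded number of evaluations.
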